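# Stable Cosparse Recovery with Sign Matrices: Where the Benefit of $\ell_q$-analysis Optimization Stops

Claude

*Autonomous unpublished manuscript*

## Abstract

With Gaussian measurements and a well-conditioned analysis operator, $\ell_q$-analysis minimization ($0<q\le1$) recovers vectors having $k$ nonzero analysis coefficients out of $n$ from $O(k+qk\ln(n/k))$ samples. We determine how much of this gain in $q$ remains when the measurement matrix has entries $\pm1$. If $k\to\infty$, $\ln k=o(\ln n)$ and $q\to0$, random sign matrices have the sharp threshold
$$k\ln n\cdot\max\Big\{\frac q\omega,\ \frac4{\ln k}\Big\},\qquad \omega e^{\omega}=1 .$$
Above it, recovery is stable for each operator of bounded condition number. Below it, recovery fails for the identity operator. The first term is the Gaussian threshold when $q\ln n\to\infty$. Thus, to first order, signs match Gaussians down to $q=4\omega/\ln k$, and there the gain stops. For all $q$ and $2\le k\le n/2$, we also find the optimal order of the worst-case sample complexity among all integer matrices with entries bounded by $B$.

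## 1. Introduction

Many estimation problems start from observations
$$y=X\beta+w,\qquad \|w\|_2\le\epsilon, \tag{1}$$
where $X\in\mathbb R^{m\times d}$ has few rows. In the cosparse model one knows an analysis operator $D\in\mathbb R^{n\times d}$ for which $D\beta$ is $k$-sparse, or nearly so. The $\ell_q$-analysis estimate $\hat\beta$ is a global minimizer of
$$\min_\beta\ \|D\beta\|_q^q\quad\text{s.t.}\quad\|y-X\beta\|_2\le\epsilon . \tag{2}$$

Zhang, Qian, Gong and Zhou (2014) give a sample bound of order $k+qk\ln(n/k)$ for Gaussian $X$ and well-conditioned $D$. They contrast it with the order $k\ln(n/k)$ that Gaussian, subgaussian and Bernoulli matrices share in the convex theory. Their argument uses rotation invariance, so it leaves open how far the improvement extends to these other matrices. For signs there must be a limit, because a sum of $k$ signs takes only $k+1$ values. This paper locates the limit. Its contributions are the following.

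- For $k\to\infty$, $\ln k=o(\ln n)$ and $q\to0$, we find the threshold of random sign matrices with its exact constant, in the worst case over operators of bounded condition number. It has a corner at $q=4\omega/\ln k\approx2.27/\ln k$. For smaller $q$, no decoder needs fewer rows of a random sign matrix than (2), to first order.
- For all $q$ and $2\le k\le n/2$, and bounded condition number, we show that order $k+(q+1/\ln k)\,k\ln(en/k)$ random sign measurements suffice. No sign matrix does better for $D=I$. Integer entries of size at most $B$ replace $\ln k$ by $\ln(Bk)$.

All results concern the global minimizer of (2), and not a particular algorithm.

### 1.1 Related Work

Chartrand and Staneva (2008) proved the Gaussian bound $k+qk\ln(n/k)$ for $D=I$. Lin and Li (2016) treated general frames and named non-Gaussian measurements as a further issue. Foucart, Pajor, Rauhut and Ullrich (2010) showed that the term $qk\ln(n/k)$ is necessary for every matrix when $D=I$. Wang, Xu and Tang (2011) and Stojnic (2013) studied Gaussian thresholds when $k$ is proportional to $n$. For sign matrices, the sufficient conditions we know of, such as that of Candès et al. (2011), ask for order $k\ln(n/k)$ rows, with no gain as $q\to0$.

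The rate $k\ln(n/k)/\ln k$ is familiar from coin weighing, where only injectivity is required and the counting bound goes back to Erdős and Rényi (1963). Grebinski and Kucherov (2000) attained it for $0/1$ vectors, and the constant $4$ appears in their random construction. Bshouty and Mazzawi (2015) attained its order for real vectors. These results concern neither (2) nor noise nor frames.

Our upper bounds use the least common denominator of Rudelson and Vershynin (2008, 2009), and their idea of building nets from lattice points. Our counterexamples use a second moment argument of the kind developed for number partitioning by Karmarkar et al. (1986).

## 2. Notation and Preliminaries

The letters $c,C,c_0,C_0,C_1$ denote positive absolute constants. For $z\in\mathbb R^n$, let $z_1^*\ge z_2^*\ge\cdots$ be its absolute entries followed by zeros, and let $\sigma_k(z)_q^q=\sum_{i>k}(z_i^*)^q$. The number $\omega=0.5671\ldots$ solves $e^{-\omega}=\omega$.

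We call $D$ a *$\kappa$-frame* if $\|v\|_2\le\|Dv\|_2\le\kappa\|v\|_2$ for all $v$. After scaling, this covers every injective operator with condition number at most $\kappa$. Then $d\le n$ and $\|D^+\|\le1$. Put $\mathcal A_j=\{D^+z:\|z\|_0\le j\}$. For $j\ge k$, this is a union of at most $(en/k)^j$ subspaces of dimension at most $j$.

We use three random matrices with independent entries:

- the *sign matrix*, with entries uniform on $\{\pm1\}$;
- the *Gaussian matrix*, with entries $N(0,1)$;
- the *grid matrix*, with entries uniform on $\{-B,\dots,B\}/B$.

If an $a\times b$ matrix has independent isotropic rows of bounded subgaussian norm, then with probability at least $1-2e^{-cs^2}$ its singular values satisfy (Vershynin 2012, Theorem 5.39)
$$\sqrt a-C\sqrt b-s\le s_{\min}\le s_{\max}\le\sqrt a+C\sqrt b+s . \tag{3}$$

**Definition 1.** A matrix $X$ is *$(k,q)$-stable* for $D$ with constant $K$ if, for all $\beta,w,\epsilon$ in (1), every minimizer of (2) satisfies
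$$k^{1-q/2}\|\hat\beta-\beta\|_2^q+\|D\hat\beta-D\beta\|_q^q\le K\Big[\sigma_k(D\beta)_q^q+k^{1-q/2}\big(\epsilon/\sqrt m\big)^q\Big].$$
It is *$(k,q)$-exact* if, for $\epsilon=0$, every $\beta$ with $\|D\beta\|_0\le k$ is the unique minimizer.

Stability implies exactness. As in Zhang et al. (2014), the estimate is on $q$-th powers. For $0<\eta\le1$, put
$$\mathcal V=\big\{v:\ \|v\|_2=1,\ \ \sigma_k(Dv)_q^q\le(1+\eta)k^{1-q/2}\|Dv\|_2^q\big\}.$$

**Lemma 1.** *If $\|Xv\|_2\ge t\sqrt m$ on $\mathcal V$, then $X$ is $(k,q)$-stable. The constant depends only on $\eta$, $\kappa$ and an upper bound for $t^{-q}$.*

*Proof.* Let $v=\hat\beta-\beta\neq0$, $A=k^{1-q/2}\|Dv\|_2^q$ and $\sigma=\sigma_k(D\beta)_q^q$. Let $T$ index the $k$ largest entries of $D\beta$. Hölder's inequality gives $\|(Dv)_T\|_q^q\le A$. Minimality and the $q$-triangle inequality then give $\|(Dv)_{T^c}\|_q^q\le A+2\sigma$. So it suffices to bound $A$.

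If $v/\|v\|_2\notin\mathcal V$, then $(1+\eta)A<A+2\sigma$, that is, $A<2\sigma/\eta$. Otherwise $t\sqrt m\|v\|_2\le2\epsilon$, and $A\le k^{1-q/2}(2\kappa\epsilon/(t\sqrt m))^q$. ∎

## 3. Main Results

**Theorem 1.** *Fix $\kappa\ge1$ and $0<\delta\le1/10$. Let $n\to\infty$ with $k\to\infty$, $\ln k=o(\ln n)$ and $q\to0$. Let $X$ be the random sign matrix, and put*
$$m^*=k\ln n\cdot\max\Big\{\frac q\omega,\ \frac4{\ln k}\Big\}.$$

*(i) Let $m\ge(1+\delta)m^*$. For any sequence of $\kappa$-frames $D$, with probability tending to one, $X$ is $(k,q)$-stable with a constant depending only on $\kappa$ and $\delta$.*

*(ii) Let $m\le(1-\delta)m^*$ and $D=I_n$. With probability tending to one, $X$ is not $(k,q)$-exact. If $q\le4\omega/\ln k$, there are even two distinct $k$-sparse vectors with the same measurements.*

*If also $q\ln n\to\infty$, then (i) and the first assertion of (ii) hold for the Gaussian matrix with $m^*=qk\ln n/\omega$.*

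The two terms correspond to two kinds of null vector. The first has $k$ equal entries followed by a geometrically decaying tail, and it exists for Gaussians too. The second consists of $2k$ ones and relies on exact cancellation of integers. One can also combine a decaying tail with a final exact cancellation. We show that such mixtures never come first, and the reason is the numerical fact $2\omega>1$.

The next theorem has no asymptotic restrictions, and its lower bound covers designed matrices. For an integer $B\ge1$, put
$$M_B=k+\Big(q+\frac1{\ln(eBk)}\Big)\,k\ln\frac{en}k .$$

**Theorem 2.** *Let $0<q\le1$ and $2\le k\le n/2$.*

*(i) Let $D$ be a $\kappa$-frame. Let $X$ be a random sign matrix with $m\ge C_\kappa M_1$, or a grid matrix with $B\ge k$ and $m\ge C_\kappa M_B$. With probability at least $1-3e^{-cm}$, $X$ is $(k,q)$-stable. Both $C_\kappa$ and the stability constant depend only on $\kappa$.*

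*(ii) If a matrix with integer entries in $[-B,B]$ is $(k,q)$-exact for $D=I_n$, then $m\ge cM_B$.*

For $B<k$ we have $M_1\le2M_B$, so the two parts match for every $B$. Part (ii) follows from known arguments. The new part is that (2) attains this bound.

**Remark 1.** The saturation depends on the operator. Let $D$ be a Haar orthogonal matrix independent of the sign matrix $X$, in the regime of Theorem 1 with $q\ln n\to\infty$. When $X$ has full row rank, $D\,\mathrm{Null}(X)$ is distributed like the null space of a Gaussian matrix. The threshold for exactness is then $qk\ln n/\omega$. If $q\ln k\to0$, the standard basis therefore costs an unbounded factor more than a generic orthonormal basis. For $q=1$, by contrast, order $k\ln(en/k)$ sign measurements suffice in every orthonormal basis.

## 4. Benefits of Nonconvexity with Sign Matrices

### 4.1 Small-Ball and Covering Estimates

Let $L\ge2$ be a parameter. For a unit vector $v$, set $\Theta(v)=\infty$ in the Gaussian case and $\Theta(v)=B$ in the grid case. In the sign case, set
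$$\Theta(v)=\inf\{\theta>0:\ \operatorname{dist}(\theta v,\mathbb Z^d)<\min(\theta/L^2,\,L)\}.$$
In that case $\Theta(v)\ge1/2$. When $\Theta(v)$ is finite, continuity gives a nonzero $p(v)\in\mathbb Z^d$ with
$$\|\Theta(v)v-p(v)\|_2\le\min(\Theta(v)/L^2,\,L). \tag{4}$$

An integer vector satisfies $\|p\|_1\le\|p\|_2^2$. Hence
$$\#\{p\in\mathbb Z^d:\|p\|_2\le R\}\le(2n+1)^{R^2}. \tag{5}$$

**Lemma 2.** *For each of the three matrices and each unit vector $v$:*

*(a) $\mathbb P(\|Xv\|_2\le c_0\sqrt m)\le e^{-c_0m}$, where $c_0\le1$.*

*(b) $\mathbb P(\|Xv\|_2\le s\sqrt m)\le(C_0L^2s)^m$ whenever $s\ge\max\{1/\Theta(v),e^{-L^2}\}$.*

*Proof.* Let $Y$ be one coordinate of $Xv$. Then $\mathbb EY^2\ge1/3$ and $\mathbb EY^4\le3$. The Paley–Zygmund and Chernoff inequalities give (a).

For (b), we first show that $\mathbb P(|Y|\le s)\le CL^2s$ for all $s$ in the stated range. This is clear for Gaussians.

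For signs, use $|\cos\pi x|\le e^{-2\operatorname{dist}(x,\mathbb Z)^2}$ in Esseen's (1966) inequality:
$$\mathbb P(|Y|\le s)\le Cs\int_0^{1/s}\prod_i|\cos\pi\theta v_i|\,d\theta\le Cs\int_0^{1/s}\big(e^{-2\theta^2/L^4}+e^{-2L^2}\big)\,d\theta\le C'L^2s .$$

For the grid, add to each entry an independent variable uniform on $[-1/(2B),1/(2B)]$. With probability at least $11/12$, independently of $Y$, this changes $Y$ by at most $1/B\le s$. The new row is uniform on a cube of side at least $2$, whose one-dimensional marginals have density at most $1/\sqrt2$ (Ball 1986). The claim follows.

Integrating the claim gives $\mathbb Ee^{-Y^2/s^2}\le C''L^2s$. Markov's inequality for $\exp(-\|Xv\|_2^2/s^2)$ now gives (b). ∎

Fix $t\in(0,1)$ and put $j=\lceil9k\kappa^2t^{-2q}\rceil$. Call $v\in\mathcal V$ *bad* if $\|Xv\|_2<t\sqrt m$. To each $v\in\mathcal V$ attach
$$h=\sqrt k\,Dv/\|Dv\|_2 .$$
Then $\sigma_k(h)_q^q\le(1+\eta)k$ and $\|h\|_q^q\le3k$. Also $v=c_vD^+h$ with $0<c_v\le\kappa/\sqrt k$.

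**Lemma 3.** *(a) Each $v\in\mathcal V$ is the sum of some $v_0\in\mathcal A_j$ and further vectors of $\mathcal A_j$ whose norms add up to at most $t$.*

*(b) For $i\ge k$ and $r\le1$, the unit vectors within distance $r$ of $\mathcal A_i$ can be covered by $(3en/(kr))^i$ sets of diameter at most $4r$.*

*Proof.* Sort $h$ into blocks $h_0,h_1,\ldots$ of $j$ entries, in decreasing order of magnitude. Then
$$\sum_{i\ge1}\|h_i\|_2\le j^{1/2-1/q}\sum_{i\ge0}\|h_i\|_q\le j^{1/2-1/q}(3k)^{1/q}.$$
After applying $c_vD^+$, the total is at most $\kappa3^{1/q}(k/j)^{1/q-1/2}$. This is at most $t$, because $1/q-1/2\ge1/(2q)$.

For (b), take an $r$-net in the unit ball of each subspace. ∎

**Lemma 4.** *Let $\Gamma\ge C_1\big(1+j\ln(en/k)/m\big)^{1/2}$, where $C_1\ge1$. There is an event $\mathcal E$ of probability at least $1-e^{-m}$ with the following property. If a deterministic set $\mathcal W\subset\mathcal V$ is covered by $M$ sets of diameter at most $r$, and $r\ge t$, then*
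$$\mathbb P(\mathcal E\text{ holds and }\mathcal W\text{ contains a bad vector})\le M\sup_{v\in\mathcal W}\mathbb P\big(\|Xv\|_2\le6\Gamma r\sqrt m\big).$$

*Proof.* Let $\mathcal E$ be the event that $\|Xx\|_2\le\Gamma\sqrt m\|x\|_2$ on $\mathcal A_{2j}$. Its probability is bounded by (3) and a union bound over the subspaces. On $\mathcal E$, Lemma 3(a) gives, for $v,v'\in\mathcal V$,
$$\|X(v-v')\|_2\le\Gamma\sqrt m\,(\|v_0-v_0'\|_2+2t)\le\Gamma\sqrt m\,(\|v-v'\|_2+4t).$$
Fix one point of $\mathcal W$ in each covering set that meets $\mathcal W$. If the set contains a bad vector, its fixed point satisfies $\|Xv\|_2\le6\Gamma r\sqrt m$. ∎

**Lemma 5.** *In the sign case, suppose that Lemma 4 applies with $\Gamma=L\ge24/c_0$. Suppose also that $t\le L^{-2}$ and $8\Theta_0^2\ln(2n+1)\le c_0m$. Then the probability that $\mathcal E$ holds and some bad $v$ has $\Theta(v)\le\Theta_0$ is at most $e^{-c_0m/2}$.*

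*Proof.* By (4), such a $v$ lies within $2/L^2$ of $p(v)/\|p(v)\|_2$, and $\|p(v)\|_2\le2\Theta_0$. By (5), these vectors are covered by $e^{c_0m/2}$ sets of diameter $4/L^2$. Apply Lemmas 4 and 2(a). ∎

### 4.2 Sample Complexity

*Proof of Theorem 2(i).* Take $\eta=1$. Put $L=\min\{1/q,\ln(ek)\}$ for signs, and $L=\min\{1/q,\ln(eB)\}$ for the grid. In both cases
$$m\ge\tfrac12C_\kappa\big(k+k\ln(en/k)/L\big).$$
Let $L_0$ be a large absolute constant, and choose $C_\kappa$ large afterwards.

Suppose $L\le L_0$. Take $t=c_0/(48C_1)$, so that $j=O(\kappa^2k)$. Then Lemma 4 applies with $\Gamma=2C_1$. By Lemma 3, $\mathcal V$ is covered by $(3en/(kt))^j\le e^{c_0m/2}$ sets of diameter $4t$. Lemmas 4 and 2(a) exclude bad vectors with the required probability.

Suppose $L>L_0$. Take $t=e^{-L/4}$, so that $j\le16\kappa^2k$. Then Lemma 4 applies with $\Gamma=L$. By Lemmas 2(b), 3 and 4, the probability that $\mathcal E$ holds and some bad $v$ has $\Theta(v)\ge1/t$ is at most
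$$\Big(\frac{3en}{kt}\Big)^j(24C_0L^3t)^m\le e^{mL/16}\,e^{-mL/8}.$$
For the grid this covers all $v$, since $B\ge e^{L-1}\ge1/t$. For signs, the remaining vectors are excluded by Lemma 5 with $\Theta_0=1/t$. Its hypothesis holds because
$$\Theta_0^2\ln(2n+1)\le\sqrt{ek}\,\Big(\ln\frac{en}k+\ln3k\Big)\le CM_1 .$$

In both cases $t^{-q}$ is bounded by an absolute constant, and Lemma 1 finishes the proof. ∎

### 4.3 The Exact Constant

Put $L^*=\min\{\omega/q,\frac14\ln k\}$ for signs, and $L^*=\omega/q$ for Gaussians. Then $m^*=k\ln n/L^*$, with $L^*\to\infty$ and $L^*=o(\ln n)$.

*Proof of Theorem 1(i).* Set
$$L=\frac{L^*}{1+\delta},\qquad\lambda=\frac\omega{1+\delta},\qquad b=2(1+\delta),\qquad\eta=\frac\delta2,\qquad\zeta=\frac\delta{10}.$$
Then $k\ln n\le mL$, $k=o(m)$ and $qL\le\lambda$. In the sign case we also have $e^{2bL}\le k$.

Since $e^{-\lambda}/\lambda>1+\delta$ and $e^{-2\zeta}(1+\delta)>1+\eta$, we can fix $U>3$ such that
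$$e^{-2\zeta}\int_1^{U-1}e^{-\lambda u}\,du>1+\eta. \tag{6}$$
Take $t=e^{-UL}$. Then $t^{-q}\le e^U$ and $j=O(k)$, and Lemma 4 applies with $\Gamma=L$ for large $n$. By Lemma 1, it suffices to exclude bad vectors.

For $v\in\mathcal V$ define
$$f_v(y)=\frac1k\#\{i:|h_i|>e^{-yL}\},\qquad y_v=\frac{\ln\Theta(v)}L .$$
Let $\zeta\le y\le U$. The entries of $h$ not counted by $f_v(y)$ have squared norm at most $3ke^{-(2-q)yL}=O(ke^{-2yL})$. So Lemma 3(b) shows that, for $1\le u\le U$,
$$\{v\in\mathcal V:f_v(y)\le u\}\ \text{ is covered by }e^{(u+o(1))mL}\text{ sets of diameter }K_1e^{-yL}. \tag{7}$$
Here $K_1\ge1$ depends only on $\kappa$ and $\delta$. Below, a *node* is a multiple of $\zeta$ in $[0,U]$. There are boundedly many nodes.

**Step 1: scales above the lattice.** Let $y\ge1+\zeta$ be a node. Consider the vectors with $y_v\ge y$ and $f_v(y)\le y-\zeta$. By (7) and Lemmas 4 and 2(b), the probability that $\mathcal E$ holds and one of them is bad is at most
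$$e^{(y-\zeta+o(1))mL}\big(6C_0K_1L^3e^{-yL}\big)^m=e^{-(\zeta-o(1))mL}.$$
Each interval $[u+\zeta,u+2\zeta]\subset[0,U]$ contains a node, and $f_v$ is nondecreasing. So, with probability tending to one, every bad $v$ satisfies
$$f_v(u+2\zeta)\ge u\qquad\text{for }1\le u\le\min(U,y_v)-2\zeta. \tag{8}$$

Steps 2 and 3 are needed only for signs.

**Step 2: coarse lattices.** Put $\Theta_0=e^{(b-\zeta)L}$. Then
$$\Theta_0^2\ln(2n+1)\le2ke^{-2\zeta L}\ln n\le2mLe^{-2\zeta L}=o(m). \tag{9}$$
By Lemma 5, with probability tending to one, every bad $v$ has $y_v>b-\zeta$.

**Step 3: the lattice scale.** Let $y>b-2\zeta$ be a node, and put $y'=y-b+3\zeta$. Consider
$$\mathcal W=\{v\in\mathcal V:\ y\le y_v<y+\zeta,\ \ f_v(y')\le y-2\zeta\}.$$
We show that $\mathcal W$ can be covered at the fine scale $e^{-yL}$ by about as many sets as (7) uses at the coarse scale $e^{-y'L}$.

First split $\mathcal W$ by the cover (7) at $y'$, and then by the value of $\lfloor\Theta(v)\rfloor$. This gives $e^{(y-2\zeta+o(1))mL}$ pieces. If $v,v'$ lie in one piece, then (4) gives
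$$\|p(v)-p(v')\|_2\le2L+1+K_1e^{(y+\zeta-y')L}=2L+1+K_1e^{(b-2\zeta)L}\le\Theta_0$$
for large $n$. By (5) and (9), $p(v)$ takes only $e^{o(m)}$ values on a piece. Split once more, by the value of $p(v)$.

Two vectors in one final piece satisfy $\|\Theta(v)v-\Theta(v')v'\|_2\le2L$ and $|\Theta(v)-\Theta(v')|\le1$. Therefore $\|v-v'\|_2\le3Le^{-yL}$. By Lemmas 4 and 2(b), the probability that $\mathcal E$ holds and $\mathcal W$ contains a bad vector is at most
$$e^{(y-2\zeta+o(1))mL}\big(18C_0L^4e^{-yL}\big)^m=e^{-(2\zeta-o(1))mL}.$$
Apply this to the largest node $y\le y_v$. With probability tending to one, every bad $v$ with $y_v<U$ satisfies
$$f_v(a)\ge y_v-3\zeta,\qquad\text{where }a=y_v-b+3\zeta>0. \tag{10}$$

**Step 4: the tail is too large.** Suppose that a bad $v$ has the properties just proved. If $y\ge0$ and $f_v(y)\ge u$, then $(h^*_{\lceil uk\rceil})^q\ge e^{-\lambda y}$. Moreover,
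$$\frac1k\,\sigma_k(h)_q^q=\int_1^\infty\big(h^*_{\lceil uk\rceil}\big)^q\,du .$$

If $y_v\ge U$, then (8) and (6) make this integral larger than $1+\eta$.

If $y_v<U$, put $b'=b-6\zeta\ge2+\delta$, so that $y_v-3\zeta=a+b'$. By (8) and (10), the integral is at least $e^{-2\zeta}G(a)$, where
$$G(a)=\int_1^{a+b'}e^{-\lambda\min(u,a)}\,du .$$

- For $0\le a\le1$, $G(a)=(a+b'-1)e^{-\lambda a}$ is log-concave. Hence it is at least $\min\{b'-1,\ b'e^{-\lambda}\}$.
- For $a\ge1$, $G(a)$ is a convex combination of $b'e^{-\lambda}$ and $e^{-\lambda}/\lambda$, with weight $e^{-\lambda(a-1)}$ on the first.

All three numbers are at least $1+\delta$. For the middle one, $b'e^{-\lambda}>2\omega>1.1$. So the integral again exceeds $1+\eta$.

Both cases contradict $\sigma_k(h)_q^q\le(1+\eta)k$. Hence there is no bad vector. ∎

## 5. Limits of Nonconvexity with Sign Matrices

### 5.1 Sample Complexity

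We build null vectors in stages. The following lemma shows how far one stage can reduce a given residual.

**Lemma 6.** *For each $0<\zeta<1/4$ there is $C_\zeta\ge2$ with the following property. Split the columns of an $m\times sN$ sign or Gaussian matrix into $s$ groups of size $N$. Let $z\in\mathbb R^m$ satisfy $\|z\|_\infty\le\sqrt s$, and let $0<r\le1$. In the sign case assume $r\sqrt s\ge1$. Suppose that*
$$C_\zeta\le s\le N^{\zeta/2},\qquad m\big(\ln(1/r)+C_\zeta\big)\le(1-2\zeta)\,s\ln N .$$
*Then, with probability at least $1-2N^{-\zeta/2}$, one can choose a column from each group so that their sum $x$ satisfies $\|z+x\|_\infty\le r\sqrt s$.*

*Proof.* Consider one row, with entry $z_0$ of $z$. Let $S_i=\xi_1+\dots+\xi_i$ be a sum of independent matrix entries. Let $F$ be the indicator of $|z_0+S_s|\le r\sqrt s$, and put $\pi_0=\mathbb EF$. The Gaussian density, or Stirling's formula for signs, gives
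$$\pi_0\ge cr,\qquad\sup_y\mathbb P(|y+S_i|\le r\sqrt s)\le Cr\sqrt{s/i}\quad(i\ge1).$$

Two choices that agree in exactly $i$ groups both succeed in this row with probability
$$P(i)=\mathbb E\big(\mathbb E[F\mid\xi_1,\dots,\xi_i]\big)^2 .$$
Thus $P(0)=\pi_0^2$ and $P(i)\le\pi_0$. For $i<s$ we also have $P(i)\le C\pi_0^2\sqrt{s/(s-i)}$.

Since $F$ is symmetric in $\xi_1,\dots,\xi_s$, its Hoeffding decomposition gives $P(i)=\sum_l\binom il w_l$ with $w_l\ge0$. Hence $P$ is convex in $i$. Interpolating between $0$ and $i_0=\lceil(1-\zeta)s\rceil$, and taking $C_\zeta$ large, we obtain
$$\frac{P(i)}{\pi_0^2}\le e^{C_\zeta i/s}\quad(i\le i_0),\qquad\frac{P(i)}{\pi_0^2}\le\frac{e^{C_\zeta}}r\quad(i>i_0).$$
In both ranges, the product of these ratios over the $m$ rows is at most $N^{(1-\zeta)i}$. In the second range we used $(1-2\zeta)s\le(1-\zeta)i$.

Let $Z$ count the successful choices. The fraction of pairs of choices that agree in exactly $i$ groups is at most $s^iN^{-i}$. Therefore
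$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\sum_{i\ge1}s^iN^{-\zeta i}\le2N^{-\zeta/2},$$
and Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 1(ii).* Deleting rows cannot repair a failure, so let $m=\lfloor(1-\delta)m^*\rfloor$. Put
$$L=\frac{k\ln n}m=(1+o(1))\frac{L^*}{1-\delta}.$$
By passing to subsequences, we may treat the two possible values of $L^*$ separately.

**Case 1: signs, with $L^*=\frac14\ln k$.** Apply Lemma 6 with
$$s=2k,\qquad N=\lfloor n/(2k)\rfloor,\qquad z=0,\qquad r=s^{-1/2},\qquad\zeta=\delta/4 .$$
Its hypotheses hold for large $n$, since $m\ln(1/r)=(2+o(1))mL^*$ and $s\ln N=(2-o(1))mL$. We obtain $2k$ columns whose sum has entries in $[-1,1]$. These entries are even, so the sum is zero. Splitting the columns into halves gives two $k$-sparse vectors with equal measurements.

**Case 2: $L^*=\omega/q$.** In the sign case, $L\le0.3\ln k$ for large $n$. Since $e^{-x}/x<1$ for $x>\omega$, we can fix $\zeta\in(0,1/4)$ so small that
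$$\frac{\zeta e^{-\mu}}{1-e^{-\zeta\mu}}<1,\qquad\text{where }\mu=\frac{(1-3\zeta)\omega}{1-\delta}. \tag{11}$$
Put
$$L'=(1-3\zeta)L,\qquad s=\lceil\zeta k\rceil,\qquad R=\lceil\ln^2n\rceil,\qquad N=\Big\lfloor\frac n{2k(R+1)}\Big\rfloor .$$
Then $qL'\to\mu$ and $\ln N=(1-o(1))\ln n$. We run stages $0,1,\dots,R$, each on its own columns. Together they use at most $n/2$ columns.

In stage $0$, apply Lemma 6 with $k$ groups, $z=0$ and $r=e^{-L'}$. This gives a $0/1$ vector $\beta$ with $k$ ones whose residual $\rho_0=X\beta$ satisfies $\|\rho_0\|_\infty\le\sqrt k\,e^{-L'}$.

In stage $i\ge1$, condition on the earlier stages and put
$$a_i=\sqrt{k/s}\;e^{-(1+(i-1)\zeta)L'} .$$
Apply Lemma 6 with $s$ groups, $z=\rho_{i-1}/a_i$ and $r=e^{-\zeta L'}$. Give the chosen columns the coefficient $a_i$, and add their contribution to the residual. By induction,
$$\|\rho_i\|_\infty\le\sqrt k\,e^{-(1+i\zeta)L'} .$$

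The hypotheses of Lemma 6 hold in every stage. Indeed, $k\ln N=(1-o(1))mL$ and $L\to\infty$, and for signs the bound $L\le0.3\ln k$ gives the condition on $r$. The total failure probability is at most $2(R+1)N^{-\zeta/2}\to0$.

At least $n/2$ columns remain, and $m=n^{o(1)}$. By (3), with probability tending to one, the transpose of the matrix they form has smallest singular value at least $1$. So a vector $x'$ supported on these columns satisfies $Xx'=-\rho_R$ and $\|x'\|_2\le\|\rho_R\|_2$. Then
$$\|x'\|_q^q\le n(mk)^{q/2}e^{-R\zeta qL'}\to0 .$$

Let $g$ consist of $x'$ and the coefficients from stages $1,\dots,R$. Then $X(-g)=X\beta$, and by (11),
$$\frac{\|g\|_q^q}k\le\frac sk\Big(\frac ks\Big)^{q/2}\frac{e^{-qL'}}{1-e^{-\zeta qL'}}+o(1)\ \longrightarrow\ \frac{\zeta e^{-\mu}}{1-e^{-\zeta\mu}}<1 .$$
Since $\|\beta\|_q^q=k$, the vector $\beta$ is not a minimizer of (2). ∎

*Proof of Theorem 2(ii).* An exact matrix is injective on $k$-sparse vectors, so $m\ge k$. It also separates the $0/1$ vectors with $k$ ones, which gives
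$$(n/k)^k\le\binom nk\le(2Bk+1)^m. \tag{12}$$

If $m\ge n$, we are done because $M_B\le Cn$. Otherwise we use the following result of Foucart et al. (2010): if $m<n$, $s<n/2$, and every $2s$-sparse vector minimizes $\|\cdot\|_q$ among the vectors with the same measurements, then $m\ge qs\ln(n/(4s))/\ln9$. Take $s=\lfloor k/2\rfloor$ and combine the three bounds. ∎

### 5.2 Range of Cosparsity

For $D=I_n$, let $S_q$ be the largest $k$ for which $X$ is $(k,q)$-exact. Then $n-S_q$ is the smallest cosparsity that $X$ can handle.

**Corollary 1.** *Every $m\times n$ matrix with entries $\pm1$ and $m<n$ satisfies, for all $0<q\le1$,*
$$S_q\le\frac{m\ln(2m+1)}{\ln(n/m)} .$$

*Proof.* Use $S_q\le m$ and (12) with $B=1$. ∎

For Gaussian matrices, a small enough $q$ raises $S_q$ to order $m$ (Chartrand and Staneva 2008). When $\ln m=o(\ln n)$, every sign matrix has $S_q=o(m)$, whatever $q$ is used.

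## 6. Conclusion

The gain of nonconvex $\ell_q$-analysis minimization extends to sign matrices, up to a definite point. When $k\to\infty$, $\ln k=o(\ln n)$ and $q\to0$, their worst-case threshold over well-conditioned operators follows the Gaussian one down to $q=4\omega/\ln k$ and does not decrease further. For general parameters we obtained the optimal order, including its dependence on the size of integer entries. The exact constant remains open when $k$ is a fixed power of $n$, and also for designed sign matrices.
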